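\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\e}{\mathrm e}
\newcommand{\imag}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp Conditions for Pivotal Self-normalization of\\ Non-linear Spectral Density Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-normalization is known to give pivotal limits for weighted integrals of a spectral density $f$. We obtain the same limit for non-linear integrals $\int w\,\phi(f)$ and linear processes with four moments. If the transfer function, $w$ and $\phi$ have smoothness $\alpha\le1$, $\beta\le 1$ and $\gamma$, respectively, it suffices that $\alpha>1/4$, $\alpha+\beta>1/2$ and $\gamma\geq1+1/(2\alpha)$. On these smoothness scales, the three conditions are also necessary for confidence intervals of root-$N$ length, including the boundary cases. The exponent $1+1/(2\alpha)$ is moreover critical for every individual locally Lipschitz function $\phi$.
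\end{abstract}

\section{Introduction}\label{Sec1}

Many characteristics of a stationary time series with spectral density $f$ can be written as
\begin{align}\label{eq:Phi}
\Phi=\int_{-\pi}^{\pi}w(\lambda)\phi(f(\lambda))\dd\lambda .
\end{align}
Band powers correspond to $\phi(x)=x$, the sum of squared autocovariances to $\phi(x)=x^2$, and the logarithm of the one-step prediction error to $\phi=\log$. The asymptotic variance of an estimator of $\Phi$ involves spectra of orders two and four. Self-normalization \citep{Lobato2001,Shao2010} is a way to avoid estimating it.

For $\phi(x)=x$, self-normalized inference was developed by \citet{Shao2009,Shao2010}, for weights of bounded variation and processes with summable cumulants. \citet[Theorem~2.1]{DK2026} obtain a pivotal limit from sequential periodograms, for Gaussian linear processes whose filter and weight both have smoothness above $1/2$. They find that two natural sequential estimators of $\int f^2$ have limits of a different form, and ask for a characterization of the functions $\phi$ that admit a pivotal limit. Estimation of smooth non-linear spectral functionals by smoothed periodograms was studied by \citet{Taniguchi1980}, \citet{HI1986} and \citet{Ginovyan2003}. \citet{vDD2022,vDD2024} self-normalize smooth functionals of lag-window estimators for weakly dependent functional time series. These results give sufficient conditions. We are not aware of a previous result that identifies the exact range of pivotal root-$N$ inference for \eqref{eq:Phi}.

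This article determines that range on the H\"older scale. Let $\alpha\le 1$, $\beta\le1$ and $\gamma$ be the smoothness of the transfer function, of $w$ and of $\phi$. We construct a sequential estimator that has the pivotal limit of \citet{DK2026} whenever
\begin{align}\label{eq:C}
\alpha>\frac14,\qquad \alpha+\beta>\frac12,\qquad \gamma\ge\gamma_\alpha\coloneqq1+\frac1{2\alpha},
\end{align}
and we show that none of these inequalities can be weakened. The innovations need only four moments, and the autocovariances need not be summable.

Thresholds of this kind, and several of our tools, are known from models with independent observations. The value $1/4$ and the second-order bias correction go back to \citet{BR1988} and \citet{Laurent1996}. The trade-off between the smoothness of a functional and that of its argument in Gaussian shift models is studied by \citet{Nemirovski2000} and \citet{KZ2021}. Bias removal by Fourier truncation and analytic continuation, as well as lower bounds by moment matching, appear in \citet{LNS1999}; see also \citet{Nemirovski2000} and \citet{ZhouLi2019}. These results cannot simply be transferred, since the asymptotic equivalence of \citet{GNZ2010} requires Gaussian data and smoothness above $1/2$. The main work here is to decouple segments of a non-Gaussian series without a mixing condition, and to reach the critical case $\gamma=\gamma_\alpha$.

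Section~\ref{Sec2} states the results and Section~\ref{Sec3} comments on their scope. Section~\ref{Sec4} contains the proofs, which use two lemmas from Appendix~\ref{SecA}.

\section{Results}\label{Sec2}

We observe $X_1,\dots,X_N$ from the real linear process
\[
X_k=\sum_{j\in\Z}\psi_j\varepsilon_{k-j},\qquad\text{with}\qquad
\Xi(\lambda)=\sum_{j\in\Z}\psi_j\e^{-\imag j\lambda},\qquad f=\frac{|\Xi|^2}{2\pi}.
\]
The $\psi_j$ are square summable, and the $\varepsilon_k$ are i.i.d.\ with mean zero, unit variance and $\kappa_4\coloneqq\Exp\varepsilon_0^4-3<\infty$. Functions of $\lambda$ are $2\pi$-periodic, and unspecified integrals are over $[-\pi,\pi]$.

Let $U$ be an open interval on which $\phi$ is defined. To make upper and lower bounds comparable, we allow $\Xi$, and hence $f$ and $\Phi$, to depend on $N$. The law of $\varepsilon_0$ is fixed. For $\alpha\in(0,1]$, the model is called \emph{$\alpha$-admissible} if the H\"older norms of order $\alpha$ of $\Xi$ are bounded in $N$, $\Xi$ converges uniformly to some $\Xi_\infty$, and $f_\infty=|\Xi_\infty|^2/(2\pi)$ takes its values in $U$. The first two requirements hold for every fixed filter with $\sum_j|j|^\alpha|\psi_j|<\infty$.

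For $\beta\in[0,1]$, let $\mathcal W^\beta$ be the class of bounded, measurable, symmetric real functions $w$ with
\[
\omega(w,t)\coloneqq\int|w(\lambda+t)-w(\lambda)|\dd\lambda=O(|t|^\beta).
\]
This condition is empty for $\beta=0$. It holds for H\"older functions of order $\beta$, and with $\beta=1$ for functions of bounded variation. For $\gamma>1$, put $d=\lceil\gamma\rceil-1$. We write $\phi\in C^\gamma(U)$ if $\phi^{(d)}$ exists and is locally H\"older continuous of order $\gamma-d\in(0,1]$. The norm $\|\phi\|_{C^\gamma(\R)}$ is the sum of the supremum norms of $\phi,\dots,\phi^{(d)}$ and the global H\"older constant of $\phi^{(d)}$.

The periodogram of a set $S$ of consecutive integers is
\[
I_S(\lambda)\coloneqq\frac1{2\pi|S|}\Big|\sum_{k\in S}X_k\e^{-\imag k\lambda}\Big|^2 .
\]
The operator $\Pi_M$ replaces a function by its averages over the $M$ equal subintervals (\emph{cells}) of $[-\pi,\pi]$. Finally, $\mathbb D=[1/2,1]$, and $\mathbb H$ is the Hilbert space with norm $\|x\|_{\mathbb H}^2=|x(1)|^2+\int_{\mathbb D}|x(s)|^2\dd s$.

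\subsection{Sufficient conditions}\label{Sec21}

Since $\gamma_\alpha<3$ under \eqref{eq:C}, we may replace $\gamma$ by $\min(\gamma,3)$, so that $d\in\{1,2\}$. For large $N$, set
\begin{gather*}
\ell=\log\log N,\qquad \delta=N^{-1/(2\gamma)},\qquad h=\delta/\ell,\qquad n=\lfloor N/(10\ell)\rfloor,\\
M=\lceil \ell N\delta^2\rceil,\qquad K=M\lceil N/(M\log^3N)\rceil,\qquad \sigma=(M/n)^{1/2}.
\end{gather*}
We use the segments
\[
S_r=\{(2r-2)n+1,\dots,(2r-1)n\},\quad r=1,\dots,4,\qquad S(s)=\{4n+1,\dots,\lfloor sN\rfloor\},\quad s\in\mathbb D.
\]

First, $\phi$ is replaced by an entire function. Choose smooth functions $\chi_N$ with compact support in $U$ that eventually equal one on each compact subset of $U$. By letting the supports grow slowly, we arrange that $\|\chi_N\phi\|_{C^\gamma(\R)}\le\ell^{1/4}$; this choice depends only on $\phi$. Let $\vartheta$ be a kernel whose Fourier transform is smooth, real, even, supported in $[-1,1]$ and equal to one near zero. Then
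\[
\phi_N\coloneqq(\chi_N\phi)*h^{-1}\vartheta(\cdot/h)
\]
extends to an entire function. Second, we define the complex-valued pilot estimator
\[
p\coloneqq\mathcal C\Big(\frac{1+\imag}2\,\Pi_MI_{S_1}+\frac{1-\imag}2\,\Pi_MI_{S_2}\Big),
\]
where $\mathcal C$ is the nearest-point projection onto the rectangle $\mathcal R=\{z:|\Re z|\le\ell,\ |\Im z|\le\ell^3\sigma\}$. The random error of $p$ is nearly rotation invariant, so it causes almost no bias in a holomorphic function. The sequential estimator is
\begin{align}\label{eq:est}
\widehat\Phi_N(s)\coloneqq\Re\int w\Big[\phi_N(p)+\phi_N'(p)\big(I_{S(s)}-p\big)+\frac{d-1}2\,\phi_N''(p)\big(\Pi_KI_{S_3}-p\big)\big(\Pi_KI_{S_4}-p\big)\Big].
\end{align}
It does not involve $\alpha$ or $\beta$, and only its linear term depends on $s$.

\begin{theorem}\label{Thm1}
Let the model be $\alpha$-admissible, let $w\in\mathcal W^\beta$ and $\phi\in C^\gamma(U)$, and assume \eqref{eq:C}. Put $g=w\,\phi'(f_\infty)$ and
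\begin{align}\label{eq:tau}
\tau^2=4\pi\int g^2f_\infty^2+\kappa_4\Big(\int gf_\infty\Big)^2 .
\end{align}
Then, with a standard Brownian motion $\mathbb B$,
\begin{align}\label{eq:fclt}
\Big\{\sqrt N\big(\widehat\Phi_N(s)-\Phi\big)\Big\}_{s\in\mathbb D}\stackrel d\longrightarrow\Big\{\frac\tau s\,\mathbb B(s)\Big\}_{s\in\mathbb D}\qquad\text{in }\mathbb H .
\end{align}
If $\tau>0$, then
\begin{align}\label{eq:piv}
\frac{\widehat\Phi_N(1)-\Phi}{\Big(\int_{\mathbb D}\big(\widehat\Phi_N(s)-\widehat\Phi_N(1)\big)^2\dd s\Big)^{1/2}}
\stackrel d\longrightarrow
\frac{\mathbb B(1)}{\Big(\int_{\mathbb D}s^{-2}\big(\mathbb B(s)-s\mathbb B(1)\big)^2\dd s\Big)^{1/2}} .
\end{align}
\end{theorem}

\begin{remark}
\textnormal{(a)} By the Cauchy--Schwarz inequality, $\tau>0$ if $\int g^2f_\infty^2>0$ and $\varepsilon_0^2$ is not constant. For Gaussian innovations, $\tau^2$ is the usual efficiency bound \citep{HI1986}, so splitting the sample costs nothing asymptotically.

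\textnormal{(b)} In the range $\alpha>1/2$ of \citet{DK2026}, the theorem covers every bounded measurable symmetric weight and every $\phi$ with a locally Lipschitz derivative. For $\alpha=1$, it is enough that $\phi\in C^{3/2}(U)$. The integrals $\int f^2$ and, for positive $f$, $\int\log f$ are covered for all $\alpha>1/4$.

\textnormal{(c)} For $\phi(x)=x$, no pilot is needed. Lemma~\ref{Lem2} and Step~6 of Section~\ref{Sec41} give the same conclusions for $\int wI_{\{1,\dots,\lfloor sN\rfloor\}}$ whenever $\alpha+\beta>1/2$. This is the integral form of the statistic in \citet{DK2026}. We use integrals because the values of $w\in\mathcal W^\beta$ at the Fourier frequencies can be arbitrary.
\end{remark}

The estimator \eqref{eq:est} is designed to reach the boundary of \eqref{eq:C}. For smoother problems the classical one-step correction is sufficient, and the process need not be linear.

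\begin{proposition}\label{Prop1}
Let $(X_k)$ be centered and strictly stationary, with finite fourth moments, absolutely summable fourth-order cumulants, and a spectral density that is H\"older continuous of order $\alpha\in(1/2,1]$. Assume that every finite linear combination of the sequences $(X_kX_{k+r})_k$, $r\in\Z$, satisfies Donsker's theorem, with its long-run variance as limiting variance. Let $w\in\mathcal W^0$, let $\phi'$ be Lipschitz on $\R$, and put $p=\Pi_MI_{\{1,\dots,N\}}$ with $M=\lfloor\sqrt N/\log N\rfloor$. Then \eqref{eq:fclt}, and \eqref{eq:piv} if $\tau>0$, hold for
\[
\widetilde\Phi_N(s)\coloneqq\int w\big[\phi(p)+\phi'(p)\big(I_{\{1,\dots,\lfloor sN\rfloor\}}-p\big)\big],
\qquad \tau^2=\lim_{N\to\infty}N\Var\int w\phi'(f)I_{\{1,\dots,N\}} .
\]
\end{proposition}

This includes $\phi(x)=x^2$. Hence the additional components found by \citet{DK2026} in the quadratic case can be removed by a simple change of estimator.

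\subsection{Necessary conditions}\label{Sec22}

Now let $U\subset(0,\infty)$. We call $(w,\phi)$ \emph{$\alpha$-regular} if there are $q>1/2$ and intervals $C_N=C_N(X_1,\dots,X_N)$ such that
\begin{align}\label{eq:reg}
\liminf_{N\to\infty}\Prob(\Phi\in C_N)\ge q,\qquad |C_N|=O_{\Prob}(N^{-1/2})
\end{align}
in every $\alpha$-admissible model with Gaussian innovations. Any sequential estimator that satisfies \eqref{eq:fclt} in these models, with any constants $\tau$, gives such intervals. Indeed, one takes the self-normalized interval and enlarges it by $N^{-1/2}$ on both sides to cover the case $\tau=0$.

\begin{theorem}\label{Thm2}
Let $\alpha\in(0,1]$ and let $\phi$ be locally Lipschitz on $U$.
\begin{itemize}
\item[\textnormal{(a)}] If $(1,\phi)$ is $\alpha$-regular, then $\phi\in C^{\gamma'}(U)$ for every $\gamma'\in(1,\gamma_\alpha)$.
\item[\textnormal{(b)}] If $(1,\phi)$ is $\alpha$-regular and $\alpha\le1/4$, then $\phi$ is affine.
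\item[\textnormal{(c)}] If $\beta>0$ and $\alpha+\beta\le1/2$, there is a symmetric $w$, H\"older continuous of order $\beta$, such that $(w,\mathrm{id})$ is not $\alpha$-regular.
\end{itemize}
\end{theorem}

If $\gamma<\gamma_\alpha$, part (a) excludes $\phi(x)=x+(x-x_0)_+^{\gamma'}\in C^\gamma(U)$, where $x_0\in U$ and $\gamma'\in(\gamma,\gamma_\alpha)$ is not an integer. The two theorems therefore give the following equivalence.

\begin{corollary}\label{Cor1}
Let $\alpha,\beta\in(0,1]$ and $\gamma>1$. All pairs in $\mathcal W^\beta\times C^\gamma(U)$ are $\alpha$-regular if and only if \eqref{eq:C} holds. In that case the intervals can be obtained by self-normalizing \eqref{eq:est}.
\end{corollary}

\section{Discussion}\label{Sec3}

For unweighted integrals, and for inference at the root-$N$ rate that is valid in all admissible models, the question of \citet{DK2026} has the following answer. If $\alpha\le1/4$, only affine $\phi$ qualify. If $\alpha>1/4$, every $\phi\in C^{\gamma_\alpha}$ qualifies, and every locally Lipschitz $\phi$ that qualifies lies in $C^{\gamma'}$ for all $\gamma'<\gamma_\alpha$. The negative results are not caused by a degenerate variance. Their proofs use only models with constant $f_\infty$, and the counterexamples in Corollary~\ref{Cor1} can be chosen with $\phi'>0$.

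We do not decide the individual functions that belong to every $C^{\gamma'}$, $\gamma'<\gamma_\alpha$, but not to $C^{\gamma_\alpha}$, and we do not treat $\alpha>1$. The convergence in \eqref{eq:fclt} is proved in $\mathbb H$, which is what \eqref{eq:piv} requires, rather than uniformly in $s$. The tuning of \eqref{eq:est} is asymptotic in nature; where Proposition~\ref{Prop1} applies, its estimator is the more practical one.

\section{Proofs}\label{Sec4}

We write $\nu_q(Z)=(\Exp|Z|^q)^{1/q}$, and $\|\cdot\|_q$ for the norm of $L^q[-\pi,\pi]$. The relation $a\lesssim b$ means $a\le Cb$, and $a\preceq b$ means $a\le N^{o(1)}b$. Both are understood uniformly in $s$, in $\lambda$ and in the cell indices. The constants $c,C>0$ may change from line to line, and $N$ is large. For $|S|=m$, the function $f_m\coloneqq\Exp I_S$ is the Fej\'er mean of $f$.

\subsection{Proof of Theorem \ref{Thm1}}\label{Sec41}

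Let $\xi(s)=I_{S(s)}-\Exp I_{S(s)}$ and $L_N(s)=\int w\phi'(f)\xi(s)$. The main task is to prove
\begin{align}\label{eq:lin}
\big\|\widehat\Phi_N-\Phi-L_N\big\|_{\mathbb H}=o_{\Prob}(N^{-1/2}).
\end{align}
For large $N$, we have $\chi_N\phi=\phi$ near the range of $f$, and the difference in \eqref{eq:lin} is linear in $\chi_N\phi$. In Steps~1--5, we therefore replace $\chi_N\phi$ by $\ell^{-1/4}\chi_N\phi$ and call this function $\phi$, so that $\|\phi\|_{C^\gamma(\R)}\le1$. It then suffices to show that the difference is \emph{negligible}, meaning that its $\mathbb H$-norm is $O_{\Prob}(\ell^{-1/2}N^{-1/2})$.

Step~1 splits the difference into four terms. Steps~2--4 treat the bias and the linear and quadratic fluctuations, and Step~5 treats the Taylor remainder. Step~6 finds the limit of $L_N$.

\paragraph{Step 1.}
By \eqref{eq:C}, we have $\gamma\in[3/2,3]$ and $\alpha\gamma\ge\alpha+1/2$. Hence
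\begin{align}\label{eq:rates}
\delta^\gamma=N^{-1/2},\quad \sigma\asymp\ell\delta,\quad M^{-\alpha}\le\ell^{-\alpha}\delta,\quad N^{-\alpha}\le N^{-c}\delta,\quad N^{1/3}\le M\preceq N^{2/3}.
\end{align}
Put $\bar p=\Pi_Mf_n$ and $\mu=\Pi_Kf_n$. Lemma~\ref{Lem2} gives
\begin{align}\label{eq:means}
\|\bar p-f\|_\infty\lesssim M^{-\alpha},\qquad\|\mu-f\|_\infty\preceq N^{-\alpha}.
\end{align}

The kernel $\vartheta$ is a Schwartz function with integral one and vanishing moments of all positive orders. On $\R$, this implies
\[
\|\phi_N\|_{C^\gamma(\R)}\lesssim1,\qquad|\phi_N^{(r)}-\phi^{(r)}|\lesssim h^{\gamma-r}\quad(r\le d),\qquad|\phi_N^{(d+1)}|\lesssim h^{\gamma-d-1}.
\]
An entire function of exponential type at most $1/h$ that is bounded by $A$ on $\R$ is bounded by $A\e^{|\Im z|/h}$ everywhere \citep[Theorem~6.2.4]{Boas1954}. Therefore
\begin{align}\label{eq:entire}
|\phi_N^{(d+1)}(z)|\lesssim h^{\gamma-d-1}\e^{|\Im z|/h},\qquad z\in\mathbb C .
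\end{align}
On $\mathcal R$, we have $|\Im z|/h\lesssim\ell^5$, so the exponential factor is $N^{o(1)}$. Integrating vertically from the real axis, and using $\gamma>d$, we obtain
\begin{align}\label{eq:rect}
\sup_{\mathcal R}|\phi_N^{(d+1)}|\preceq \Lambda\coloneqq\delta^{\gamma-d-1},\qquad\sup_{\mathcal R}|\phi_N^{(r)}|\lesssim1\le \Lambda\quad(r\le d).
\end{align}

Let $R_r$ consist of the integers within distance $\lfloor n/2\rfloor$ of $S_r$. These four sets are disjoint. Lemma~\ref{Lem1} yields
\[
I_{S_r}-f_n=D_r+Q_{r,0}+Q_{r,1}+Q_{r,2},
\]
where $Q_{r,0}$ depends only on $(\varepsilon_t)_{t\in R_r}$. We decompose $\xi(s)$ in the same way, using the set $\{t>4n-\lfloor n/2\rfloor\}$, which is disjoint from $R_1\cup R_2$.

Denote the cells of $\Pi_M$ by $B_1,\dots,B_M$, and the value of a step function on $B_j$ by the subscript $j$. Then
\[
p_j=\mathcal C\big(\bar p_j+\sigma(Y_j+Y_j'+Y_j'')\big),
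\]
where $Y_j$, $Y_j'$ and $Y_j''$ collect the contributions of $Q_{r,0}$, $Q_{r,1}+Q_{r,2}$ and $D_r$, respectively, for $r=1,2$. By Lemma~\ref{Lem1}(b),
\begin{align}\label{eq:Y}
\nu_4(Y_j)\lesssim1,\qquad\nu_4(Y_j')\lesssim n^{-\alpha},\qquad\nu_2(Y_j'')\lesssim M^{-1/2}\log N .
\end{align}
The step function $\tilde p$ with values $\tilde p_j=\mathcal C(\bar p_j+\sigma Y_j)$ depends only on $(\varepsilon_t)_{t\in R_1\cup R_2}$. It satisfies
\begin{align}\label{eq:ptilde}
\nu_4(\tilde p_j-\bar p_j)\preceq\delta,\qquad \Lambda\,\nu_2(p_j-\tilde p_j)\preceq\Delta\coloneqq \Lambda\big(\delta N^{-\alpha}+N^{-1/2}\big).
\end{align}
By \eqref{eq:rates}, $d\le2$ and $\gamma>d$,
\begin{align}\label{eq:Delta}
\Delta\delta=\delta^{\gamma-d+1}N^{-\alpha}+\delta^{\gamma-d}N^{-1/2}\lesssim N^{-1/2-c}.
\end{align}

Finally, let $\xi_r=\Pi_KI_{S_r}-\mu$ for $r=3,4$, and let $P(z,x)=\sum_{r=0}^d\phi_N^{(r)}(z)(x-z)^r/r!$. Expanding \eqref{eq:est} gives $\widehat\Phi_N(s)-\Phi-L_N(s)=\Re(T_1+T_2+T_3+T_4)$, where
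\begin{align*}
T_1&=\int w\phi_N'(p)\big(\Exp I_{S(s)}-f\big)+\frac{d-1}2\int w\phi_N''(p)\big[2(f-p)(\mu-f)+(\mu-f)^2\big],\\
T_2&=\int w\big[\phi_N'(p)-\phi'(f)\big]\xi(s)+\frac{d-1}2\int w\phi_N''(p)(\mu-p)(\xi_3+\xi_4),\\
T_3&=\frac{d-1}2\int w\phi_N''(p)\xi_3\xi_4,\qquad\qquad
T_4=\int w\big[P(p,f)-\phi(f)\big].
\end{align*}

\paragraph{Step 2.}
Consider $T_1$. A function $a$ that is constant on each $B_j$ satisfies
\[
\omega(a,t)\lesssim\|a\|_\infty\min(1,M|t|)\le\|a\|_\infty(M|t|)^{1-\alpha}.
\]
Let $G=w\phi_N'(p)$ or, if $d=2$, $G=w\phi_N''(p)(f-p)$. By \eqref{eq:rect} and $|p|\lesssim\ell$, every realization of $G$ satisfies
\[
|t|^\alpha\omega(G,t)\lesssim\ell\big(|t|^\eta+M^{1-\alpha}|t|\big),\qquad |t|\le\pi,\qquad\eta=\min(\alpha+\beta,2\alpha,1)>\tfrac12 .
\]
By Lemma~\ref{Lem2}, the two corresponding integrals are $\preceq N^{-\eta}+M^{1-\alpha}/N$. The integral containing $(\mu-f)^2$ is $\preceq N^{-2\alpha}$. Since $\alpha>1/4$ and $M\preceq N^{2/3}$, all these bounds are $O(N^{-1/2-c})$. Thus $T_1$ is negligible.

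\paragraph{Step 3.}
Let $v$ be a deterministic function with $\|v\|_\infty\lesssim1$. Let $H$ be a deterministic function on $\mathcal R$ with Lipschitz constant $\preceq \Lambda$. We claim that
\begin{align}\label{eq:claim}
\int v\,[H(p)-H(\bar p)]\,\xi\quad\text{is negligible for }\xi\in\{\xi(s),\xi_3,\xi_4\}.
\end{align}
As $M$ divides $K$, the projection $\Pi_K$ in $\xi_3$ and $\xi_4$ can be moved onto $v$. We may thus assume that $\xi=D+Q_0+Q_1+Q_2$ is the centered periodogram of a segment of length at least $n$, decomposed as in Step~1.

By Lemma~\ref{Lem1}(a), $\nu_2(\int_{B_j}v\xi)\lesssim(nM)^{-1/2}=\sigma/M$. The Cauchy--Schwarz inequality on each cell and \eqref{eq:ptilde} give
\[
\Exp\Big\|\int v[H(p)-H(\tilde p)]\xi\Big\|_{\mathbb H}\preceq\Delta\delta .
\]
The remaining weight $G=v[H(\tilde p)-H(\bar p)]$ satisfies $\nu_4(G(\lambda))\preceq \Lambda\delta$. The same argument with Lemma~\ref{Lem1}(b) yields
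\[
\Exp\Big\|\int G(D+Q_1+Q_2)\Big\|_{\mathbb H}\preceq \Lambda\delta\big(N^{-1/2}+\delta N^{-\alpha}\big)=\Delta\delta .
\]
Since $G$ depends only on $(\varepsilon_t)_{t\in R_1\cup R_2}$, Lemma~\ref{Lem1}(c) gives $\nu_2(\int GQ_0)\preceq \Lambda\delta N^{-1/2}\le\Delta\delta$. Now \eqref{eq:claim} follows from \eqref{eq:Delta}.

Apply \eqref{eq:claim} with $(v,H)=(w,\phi_N')$ and, if $d=2$, also with $(w\mu,\phi_N'')$ and $(w,z\mapsto z\phi_N''(z))$. These choices are allowed by \eqref{eq:rect}, and they permit us to replace $p$ by $\bar p$ in $T_2$. The resulting weights are $w[\phi_N'(\bar p)-\phi'(f)]$ and, for $d=2$, $w\phi_N''(\bar p)(\mu-\bar p)$. They are deterministic and uniformly $O(N^{-c})$. By Lemma~\ref{Lem1}(a), $T_2$ is negligible.

\paragraph{Step 4.}
Consider $T_3$, which occurs only if $d=2$. Put $\bar D_r=\Pi_KD_r$ and $\bar Q_{r,i}=\Pi_KQ_{r,i}$. By Lemma~\ref{Lem1}(b), pointwise in $\lambda$,
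\[
\nu_2(\bar D_r)\lesssim n^{-1/2}\log N,\qquad\nu_4(\bar Q_{r,i})\lesssim(K/n)^{1/2}n^{-i\alpha},\qquad\text{where } K/n\asymp\ell/\log^3N .
\]
Expand $\xi_3\xi_4$ and recall that $\phi_N''(p)$ is bounded. The products containing $\bar D_3$ or $\bar D_4$ contribute $O(\ell(\log N)^{-1/2}N^{-1/2})$ in $\nu_1$. The products $\bar Q_{3,i}\bar Q_{4,i'}$ with $i+i'\ge2$ contribute $O(n^{-2\alpha})$. Both are negligible. By symmetry, it remains to treat $\bar Q_{3,0}\bar Q_{4,i}$ for $i=0,1$.

The function $G=(\Pi_Kw)\phi_N''(\tilde p)\bar Q_{3,0}$ depends only on innovations outside $R_4$. Lemma~\ref{Lem1}(c) shows that
\[
\nu_2\Big(\int w\phi_N''(\tilde p)\bar Q_{3,0}\bar Q_{4,i}\Big)=\nu_2\Big(\int GQ_{4,i}\Big)\lesssim\frac{K^{1/2}}n\asymp\frac{\ell}{N^{1/2}\log^{3/2}N},
\]
which is negligible.

We still have to account for $a=\phi_N''(p)-\phi_N''(\tilde p)$, which satisfies $\nu_2(a_j)\preceq\Delta$. H\"older's inequality with exponents $2,4,4$ gives
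\[
\nu_1\Big(\int wa\,\bar Q_{3,0}\bar Q_{4,1}\Big)\preceq\Delta N^{-\alpha}\le\Delta\delta .
\]
Since $\bar Q_{3,0}$ and $\bar Q_{4,0}$ are independent, Lemma~\ref{Lem1}(b), applied conditionally on $\bar Q_{3,0}$, gives $\nu_2(\int_{B_j}w\bar Q_{3,0}\bar Q_{4,0})\lesssim(nM)^{-1/2}$. Summing over the cells, we get $\nu_1(\int wa\,\bar Q_{3,0}\bar Q_{4,0})\preceq\Delta\delta$. By \eqref{eq:Delta}, $T_3$ is negligible.

\paragraph{Step 5.}
Bounding the integrand of $T_4$ in absolute value is not enough, since $\sigma^\gamma\gg N^{-1/2}$. We use the mean value property instead. Define the entire functions
\[
G_j(z)=\sqrt N\,M\int_{B_j}w\big[P(\bar p_j+\sigma z,f)-\phi_N(f)\big].
\]
We have $\partial_zP(z,x)=\phi_N^{(d+1)}(z)(x-z)^d/d!$ and $\sqrt N\sigma^{d+1}h^{\gamma-d-1}\lesssim\ell^4$. Taylor's formula on $\R$ and \eqref{eq:rates}--\eqref{eq:entire} therefore give
\begin{align}\label{eq:G}
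|G_j(0)|\lesssim\sqrt NM^{-\alpha\gamma}\le\ell^{-1/2},\qquad|G_j'(z)|\lesssim\ell^4(1+|z|)^2\e^{C\ell^2|\Im z|}.
\end{align}
The map $\mathcal C_j(z)=(\mathcal C(\bar p_j+\sigma z)-\bar p_j)/\sigma$ is $1$-Lipschitz, is the identity on $\{|z|\le\ell^3\}$, and takes values in $\{|\Im z|\le\ell^3\}$. Hence $\Gamma_j=G_j\circ\mathcal C_j$ satisfies
\begin{align}\label{eq:Gamma}
|\Gamma_j(z)|\preceq(1+|z|)^3,\qquad|\Gamma_j(z)-\Gamma_j(z')|\preceq(1+|z|+|z'|)^2|z-z'| .
\end{align}
As $|\phi_N-\phi|\lesssim h^\gamma=\ell^{-\gamma}N^{-1/2}$ on $\R$,
\begin{align}\label{eq:T4}
\sqrt N\,T_4=\frac1M\sum_{j=1}^M\Gamma_j(Y_j+Y_j'+Y_j'')+O(\ell^{-\gamma}).
\end{align}

\medskip\noindent{\bf Step 5.1.}
We first simplify this average. By \eqref{eq:Y}, $\sum_j\Exp|Y_j''|^2\lesssim\log^2N$, so $\max_j|Y_j''|\le\log^2N$ with probability tending to one. On that event, \eqref{eq:Gamma} shows that deleting $Y_j'+Y_j''$ changes the $j$th summand by
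\[
\preceq(1+|Y_j|+|Y_j'|)^2(|Y_j'|+|Y_j''|).
\]
This quantity has expectation $O(N^{-c})$ by \eqref{eq:Y}.

Next, let $\rho=N^{1/400}$ and $\Gamma_j^*(z)=\Gamma_j(z)\min\{1,(2-|z|/\rho)_+\}$. Since $\nu_4(Y_j)\lesssim1$, we have $\Exp|\Gamma_j(Y_j)-\Gamma_j^*(Y_j)|\preceq\rho^{-1}$. Up to $O_{\Prob}(N^{-c})$, the average in \eqref{eq:T4} therefore equals
\[
A_N\coloneqq\frac1M\sum_{j=1}^M\Gamma_j^*(Y_j).
\]

\medskip\noindent{\bf Step 5.2.}
Write $Y_j=\frac{1+\imag}2Y_{1j}+\frac{1-\imag}2Y_{2j}$, where $Y_{rj}=\frac M{2\pi\sigma}\int_{B_j}Q_{r,0}$. The real vectors $(Y_{1j})_j$ and $(Y_{2j})_j$ are centered, independent and identically distributed. By Lemma~\ref{Lem1}(b), their covariance matrix $(c_{jj'})$ has bounded operator norm. Consequently,
\begin{align}\label{eq:cov}
M^{-2}\sum_{j,j'}|c_{jj'}|\le M^{-1}\Big(\sum_{j,j'}c_{jj'}^2\Big)^{1/2}\lesssim M^{-1/2}.
\end{align}
Define $Z_j$ like $Y_j$, with two independent $\mathcal N(0,c_{jj})$ variables in place of $Y_{1j},Y_{2j}$. Its real and imaginary parts are independent centered normal variables with the same variance, so its law is rotation invariant.

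Fix $j,j'$, possibly equal, and let $Z_{j'}'$ be a copy of $Z_{j'}$ independent of $Z_j$. Apply Lemma~\ref{Lem1}(d) to linear combinations of $Y_{rj}$ and $Y_{rj'}$, noting that $n^{-2}(M/\sigma)(M/\sigma^2)=\sigma$. Then remove the cross term from the Gaussian characteristic function. This shows that the characteristic functions of $(Y_j,Y_{j'})$ and $(Z_j,Z'_{j'})$ differ at $x\in\R^4$ by
\[
\lesssim(\sigma+|c_{jj'}|)(1+|x|)^3 .
\]

The function $F(z,z')=\Gamma_j^*(z)\overline{\Gamma_{j'}^*(z')}$ on $\R^4$ has Lipschitz constant $\preceq\rho^6$ and $L^1$-norm $\preceq\rho^{10}$. Convolution with the centered normal density with covariance $\rho^{-14}\mathrm{Id}$ changes it uniformly by $\preceq\rho^{-1}$. Moreover, $\int_{\R^4}(1+|x|)^3\exp(-\rho^{-14}|x|^2/2)\dd x\lesssim\rho^{49}$. Fourier inversion of the smoothed function thus gives
\[
\big|\Exp F(Y_j,Y_{j'})-\Exp F(Z_j,Z'_{j'})\big|\preceq\rho^{-1}+\rho^{59}(\sigma+|c_{jj'}|).
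\]
We average over $j,j'$ and use \eqref{eq:cov}. Since $\sigma+M^{-1/2}\preceq N^{-1/6}$ and $59/400<1/6$,
\begin{align}\label{eq:AN}
\Exp|A_N|^2=\Big|\frac1M\sum_{j=1}^M\Exp\Gamma_j^*(Z_j)\Big|^2+O(N^{-c}).
\end{align}

\medskip\noindent{\bf Step 5.3.}
By \eqref{eq:G}, $G_j(Z_j)$ is integrable. Rotation invariance and the mean value property yield $\Exp G_j(Z_j)=G_j(0)$. Furthermore, $\Gamma_j^*=G_j$ on $\{|z|\le\ell^3\}$, and $Z_j$ has bounded variance. By \eqref{eq:G} and the Cauchy--Schwarz inequality,
\[
\big|\Exp\Gamma_j^*(Z_j)-G_j(0)\big|\lesssim\ell^4\,\Exp\Big[(1+|Z_j|)^3\e^{C\ell^2|Z_j|}\mathbf 1_{\{|Z_j|>\ell^3\}}\Big]\lesssim\e^{C\ell^4-c\ell^6}.
\]
Hence \eqref{eq:G} and \eqref{eq:AN} give $\nu_2(A_N)\lesssim\ell^{-1/2}$. This shows that $T_4$ is negligible and proves \eqref{eq:lin}.

\paragraph{Step 6.}
We return to the original $\phi$, for which $w\phi'(f)\to g$ uniformly. Given $\epsilon\in(0,1)$, choose trigonometric polynomials $g^*$ and $\Xi^*$ with real Fourier coefficients such that $g^*$ is even, $\|g-g^*\|_2\le\epsilon$ and $\|\Xi_\infty-\Xi^*\|_\infty\le\epsilon$. Let $(X_k^*)$ be the process with transfer function $\Xi^*$ and the same innovations. Define $L_N^*$ like $L_N$, using $g^*$ and $(X_k^*)$. By Lemma~\ref{Lem1}(a),
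\[
\limsup_{N\to\infty}N\,\Exp\|L_N-L_N^*\|^2_{\mathbb H}\lesssim\epsilon^2 .
\]
Let $g_r^*$ be the Fourier coefficients of $g^*$. Up to boundary terms that are bounded in $\nu_2$, the quantity $|S(s)|L_N^*(s)$ is the centered sum over $k\in S(s)$ of $\sum_rg_r^*X_k^*X_{k+r}^*$. This sequence is stationary, square integrable and finitely dependent. By Bartlett's formula \citep[Proposition~7.3.1]{BD1991}, its long-run variance $\tau_*^2$ is given by \eqref{eq:tau} with $g^*$ and $|\Xi^*|^2/(2\pi)$ in place of $g$ and $f_\infty$.

Since $n/N\to0$, Donsker's theorem for finitely dependent sequences yields $\sqrt NL_N^*\stackrel d\to\{\tau_*\mathbb B(s)/s\}$ in $\mathbb H$. As $\tau_*\to\tau$ for $\epsilon\to0$, Theorem~3.2 of \citet{Billingsley1999} and \eqref{eq:lin} prove \eqref{eq:fclt}.

Finally, $x\mapsto x(1)/(\int_{\mathbb D}(x(s)-x(1))^2\dd s)^{1/2}$ is continuous on $\mathbb H$ wherever the denominator is positive. If $\tau>0$, this holds almost surely at the limit process, because $\mathbb B$ is not linear on $\mathbb D$. The continuous mapping theorem gives \eqref{eq:piv}.\hfill\qed

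\subsection{Proof of Proposition \ref{Prop1}}

For real $g\in L^2$ and $|S|=m$, the variable $\int gI_S$ is a quadratic form in $(X_k)_{k\in S}$. Its matrix has Hilbert--Schmidt norm $\lesssim m^{-1/2}\|g\|_2$ and entries $\lesssim m^{-1}\|g\|_2$. Boundedness of $f$ and summability of the cumulants give
\begin{align}\label{eq:var}
\Var\int gI_S\lesssim m^{-1}\|g\|_2^2 .
\end{align}
Take $S(s)=\{1,\dots,\lfloor sN\rfloor\}$, define $\xi(s)$ and $L_N$ as before, and put $\bar p=\Exp p$. Then $\nu_2(p_j-\bar p_j)\lesssim(M/N)^{1/2}$ and $\|\bar p-f\|_\infty\lesssim M^{-\alpha}$. The difference $\widetilde\Phi_N(s)-\Phi-L_N(s)$ equals
\begin{align*}
&\int w\big[\phi(p)+\phi'(p)(f-p)-\phi(f)\big]+\int w\phi'(p)\big(\Exp I_{S(s)}-f\big)\\
&\qquad+\int w\big[\phi'(p)-\phi'(\bar p)\big]\xi(s)+\int w\big[\phi'(\bar p)-\phi'(f)\big]\xi(s).
\end{align*}
We bound these terms by Taylor's formula, Lemma~\ref{Lem2}, the Cauchy--Schwarz inequality on each cell, and \eqref{eq:var}, respectively. Their expected $\mathbb H$-norms are at most of the orders $M/N+M^{-2\alpha}$, $N^{-\alpha}\log N$, $M/N$ and $M^{-\alpha}N^{-1/2}$. All of these are $o(N^{-1/2})$.

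By \eqref{eq:var}, we can approximate $w\phi'(f)$ in $L^2$ by trigonometric polynomials as in Step~6 above, now leaving the process unchanged. This shows that the limit defining $\tau^2$ exists, and the assumed invariance principle completes the proof.\hfill\qed

\subsection{Proof of Theorem \ref{Thm2}}

To each positive even density $f$ below we associate the Gaussian process with $\Xi=(2\pi f)^{1/2}$. Steps~1--3 prove (a), and Step~4 proves (b) and (c).

\paragraph{Step 1.}
We may assume that $\gamma'$ is not an integer. Choose $\gamma''$ with $\max(\gamma',1/(2\alpha))<\gamma''<\gamma_\alpha$, and an integer $k>\gamma'$ with $k(\gamma_\alpha-\gamma'')>1/\alpha$. Let $\nabla_a^k$ denote the $k$th forward difference with step $a$. A continuous function whose $k$th differences are uniformly $O(a^{\gamma'})$ on a compact interval belongs to $C^{\gamma'}$ on that interval \citep[Chapter~2, Sections~8--9]{DL1993}.

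Suppose that $\phi\notin C^{\gamma'}(U)$. Then there is a sequence of pairs $(a,x)$ with $a\downarrow0$, $x\to x_\infty\in U$ and $|\nabla_a^k\phi(x)|>a^{\gamma'}$. Along this sequence, put
\[
M=\lfloor a^{-1/\alpha}\rfloor,\qquad N=\lfloor a^{-2\gamma''}\rfloor .
\]
Passing to a subsequence, we may take $N$ strictly increasing. Note that $M\le N^{1-c}$ and $N^{-1/2}=o(a^{\gamma'})$.

Let $b_1\colon\R\to[0,1]$ be smooth, supported in $(0,1/2)$, and equal to one on some non-degenerate interval. Let $b_2$ be obtained by lengthening that interval by $1/2$, shifting the part of the graph on its right accordingly. For $F_b(y)=\int_0^1\phi(x+ayb(u))\dd u$, we have
\[
F_{b_2}(y)-F_{b_1}(y)=\tfrac12\big(\phi(x+ay)-\phi(x)\big).
\]
Hence some $b\in\{b_1,b_2\}$ satisfies $|\nabla_1^kF_b(0)|\ge a^{\gamma'}/4$. With this $b$, define
\[
f_\theta(\lambda)=x+a\sum_{j=0}^{M-1}\theta_j\,b\big(M|\lambda|/\pi-j\big),\qquad\theta\in\{0,\dots,k\}^M,\quad|\lambda|\le\pi .
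\]
The value of the functional at $f_\theta$ is $\Phi_\theta=(2\pi/M)\sum_jF_b(\theta_j)$.

\paragraph{Step 2.}
For $r=0,1$, let $\pi_r$ give mass $2^{1-k}\binom ky$ to each $y\in\{0,\dots,k\}$ with $y\equiv r \pmod 2$. These probability measures have the same moments up to order $k-1$. Let $\mathbb Q_r$ be the law of $(X_1,\dots,X_N)$ when $\theta$ is drawn from $\pi_r^{\otimes M}$. We show that $\|\mathbb Q_0-\mathbb Q_1\|_{\mathrm{TV}}\to0$.

As in \citet{GNZ2010}, we embed the sample in a circulant model. Let $c_\theta$ be the autocovariance function of $f_\theta$. Consider the centered Gaussian vector of length $2N+1$ with circulant covariances $\tilde c_\theta(t)=\sum_{l\in\Z}c_\theta(t+l(2N+1))$. Integration by parts gives $|c_\theta(t)|\lesssim(M/|t|)^u$ for $t\neq0$ and every fixed $u\in\mathbb N$. As $M\le N^{1-c}$, it follows that
\[
\max_{|t|<N}|\tilde c_\theta(t)-c_\theta(t)|=O(N^{-3}).
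\]
Thus the covariance matrices of the sample and of the first $N$ coordinates of the circulant vector have Hilbert--Schmidt distance $O(N^{-2})$. The eigenvalues of both are at least $2\pi x$. By Pinsker's inequality, the total variation distance of the two laws is $o(1)$, uniformly in $\theta$. It therefore suffices to compare the two mixtures of the full circulant vector.

In the real Fourier basis, this vector has independent coordinates with variances $2\pi f_\theta(2\pi i/(2N+1))$, $|i|\le N$. Each $\theta_j$ affects its own group of $O(N/M)$ coordinates. In this group the variances are $2\pi x(1+\theta_ju_i)$, where $0\le u_i\lesssim a$ and
\[
\rho_j\coloneqq\sum_iu_i^2\lesssim a^2N/M\lesssim a^{2(\gamma_\alpha-\gamma'')}.
\]
Let $\mathcal L_y$ be the likelihood ratio of the group under $\theta_j=y$ relative to $\theta_j=0$. A Gaussian integral gives
\[
\Exp_0(\mathcal L_y\mathcal L_{y'})=\prod_i(1-yy'u_i^2)^{-1/2}=\sum_{m\ge0}e_m(yy')^m,\qquad0\le e_m\le\rho_j^m .
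\]
The bound on $e_m$ follows by comparing coefficients with those of $\prod_i(1-zu_i^2)^{-1}$. Because the moments of order below $k$ agree,
\[
\Exp_0\Big(\sum_y\mathcal L_y\,(\pi_0-\pi_1)(y)\Big)^2=\sum_{m\ge k}e_m\Big(\sum_yy^m(\pi_0-\pi_1)(y)\Big)^2\lesssim\rho_j^k .
\]
Both mixtures are products over the groups. Their total variation distance is therefore $\lesssim\sum_j\rho_j^{k/2}\lesssim a^{k(\gamma_\alpha-\gamma'')-1/\alpha}\to0$.

\paragraph{Step 3.}
Since $aM^\alpha\le1$, every choice of $\theta=\theta(N)$ defines an $\alpha$-admissible model; for the remaining sample sizes we take $f\equiv x_\infty$. Suppose that \eqref{eq:reg} holds. Choosing $\theta(N)$ least favorably, we obtain for every $\epsilon>0$ that
\[
\min_\theta\Prob_\theta(\Phi_\theta\in C_N)\ge q-o(1),\qquad\max_\theta\Prob_\theta\big(|C_N|>\epsilon a^{\gamma'}\big)\to0 .
\]
Let $m_r$ be the mean of $\Phi_\theta$ under $\pi_r^{\otimes M}$. Then
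\[
|m_0-m_1|=2\pi\,2^{1-k}|\nabla_1^kF_b(0)|\gtrsim a^{\gamma'}.
\]
As $\phi$ is locally Lipschitz, the corresponding standard deviations are $\lesssim aM^{-1/2}\asymp a^{\gamma_\alpha}=o(a^{\gamma'})$. Under $\mathbb Q_r$, the midpoint of $C_N$ is thus within $|m_0-m_1|/3$ of $m_r$ with probability at least $q-o(1)$. The two events are disjoint, so $\|\mathbb Q_0-\mathbb Q_1\|_{\mathrm{TV}}\ge2q-1-o(1)$. This contradicts Step~2 and proves (a).

\paragraph{Step 4.}
Fix $x\in U$ and $A>0$, and let $k\in[N,2N)$ be a power of two. For large $N$, consider
\[
f^{(0)}\equiv x,\qquad f^{(1)}(\lambda)=x+Ak^{-\alpha}\cos(k\lambda),
\]
with functional values $\Phi^{(0)}$ and $\Phi^{(1)}$. Both models are $\alpha$-admissible. Their autocovariances agree at all lags below $N$, so the sample has the same law in both. If \eqref{eq:reg} holds, then under $f^{(0)}$ the interval $C_N$ contains both values with probability at least $2q-1-o(1)$. Since $\sqrt N|C_N|$ is tight under $f^{(0)}$, there is a constant $C$, independent of $A$, with
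\begin{align}\label{eq:twopoint}
\limsup_{N\to\infty}\sqrt N\,|\Phi^{(1)}-\Phi^{(0)}|\le C .
\end{align}

In case (b), we have $\gamma_\alpha\ge3$, so $\phi$ is twice continuously differentiable by (a). Hence
\[
\Phi^{(1)}-\Phi^{(0)}=\big(\tfrac\pi2\phi''(x)+o(1)\big)A^2k^{-2\alpha}.
\]
As $k^{-2\alpha}\ge(2N)^{-1/2}$ and $A$ is arbitrary, \eqref{eq:twopoint} forces $\phi''(x)=0$. This holds for every $x\in U$.

In case (c), take $w(\lambda)=\sum_{l\ge0}2^{-l\beta}\cos(2^l\lambda)$, which is H\"older continuous of order $\beta\in(0,1/2)$. Then $\Phi^{(1)}-\Phi^{(0)}=\pi Ak^{-\alpha-\beta}\ge\pi A(2N)^{-1/2}$. For large $A$, this contradicts \eqref{eq:twopoint}.\hfill\qed

\appendix

\section{Auxiliary Results}\label{SecA}

The constants below depend on the process only through $\alpha$, the H\"older norm of $\Xi$, and $\Exp\varepsilon_0^4$. Let $S$ consist of $m\ge2$ consecutive integers, and let $R\subset\Z$ contain all integers within distance $u\in\mathbb N$ of $S$. Write
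\[
I_S=\Big|\sum_{t\in\Z}b_t\varepsilon_t\Big|^2,\qquad b_t(\lambda)=(2\pi m)^{-1/2}\sum_{k\in S}\psi_{k-t}\e^{-\imag k\lambda}.
\]
Then $I_S-\Exp I_S=D+Q_0+Q_1+Q_2$. Here $D=\sum_t|b_t|^2(\varepsilon_t^2-1)$, and $Q_i$ is the sum of $b_t\overline{b_{t'}}\varepsilon_t\varepsilon_{t'}$ over the pairs $t\ne t'$ with exactly $i$ indices outside $R$.

\begin{lemma}\label{Lem1}
Let $g\in L^2[-\pi,\pi]$ be deterministic.
\begin{itemize}
\item[\textnormal{(a)}] $\nu_2(\int g(I_S-\Exp I_S))\lesssim m^{-1/2}\|g\|_2$. If $I_S^*$ is built from the same innovations and a transfer function with $\|\Xi^*\|_\infty\lesssim1$, the same bound holds for $I_S-I_S^*$ with the additional factor $\|\Xi-\Xi^*\|_\infty$.
\item[\textnormal{(b)}] $\sup_\lambda\nu_2(D(\lambda))\lesssim m^{-1/2}\log m$, and $\nu_4(\int gQ_i)\lesssim u^{-i\alpha}m^{-1/2}\|g\|_2$ for $i=0,1,2$.
\item[\textnormal{(c)}] If the random function $G$ depends only on $(\varepsilon_t)_{t\notin R}$, then $\nu_2(\int GQ_i)\lesssim m^{-1/2}\sup_\lambda\nu_4(G(\lambda))$ for $i=0,1$.
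\item[\textnormal{(d)}] If $g$ is real and $W=\int gQ_0$, then $|\Exp\e^{\imag W}-\e^{-\Var(W)/2}|\lesssim m^{-2}\|g\|_\infty\|g\|_2^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Infinite sums are handled by truncation, since $\sum_tb_t\varepsilon_t$ converges in $\nu_4$. For $A\subset\Z$, let $z_A$ be the operator norm of the matrix $(\psi_{k-t})_{k\in S,\,t\in A}$. Then $z_A\le\|\Xi\|_\infty$. For $A=R^c$, the matrix is unchanged if a trigonometric polynomial of degree at most $u$ is subtracted from $\Xi$. Jackson's theorem therefore gives $z_{R^c}\lesssim u^{-\alpha}$. From the definition of $b_t$ and Bessel's inequality,
\begin{align}\label{eq:bessel}
\sum_{t\in A}|b_t(\lambda)|^2\lesssim z_A^2,\qquad\sum_{t\in A}\Big|\int gb_t\Big|^2\lesssim z_A^2m^{-1}\|g\|_2^2 .
\end{align}
Put $a_{tt'}=\int gb_t\overline{b_{t'}}$. Applying the second bound to $g\overline{b_{t'}}$ and then the first bound, we obtain
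\begin{align}\label{eq:HS}
\sum_{t\in A,\,t'\in A'}|a_{tt'}|^2\lesssim z_A^2z_{A'}^2m^{-1}\|g\|_2^2 .
\end{align}
For martingale differences $d_t$, the inequalities of Burkholder and Minkowski give $\nu_4(\sum_td_t)^2\lesssim\sum_t\nu_4(d_t)^2$. Using this twice, we get for arbitrary coefficients $x_{tt'}$ that
\[
\nu_4\Big(\sum_{t\ne t'}x_{tt'}\varepsilon_t\varepsilon_{t'}\Big)^2\lesssim\sum_{t\ne t'}|x_{tt'}|^2 .
\]
Together with \eqref{eq:HS}, this proves the bounds for $Q_i$ in (b). It also proves the first bound in (a), because $\nu_2(\int gD)^2\lesssim\sum_t|a_{tt}|^2$. For the second bound in (a), apply the same argument to
\[
b_t\overline{b_{t'}}-b_t^*\overline{b_{t'}^*}=(b_t-b_t^*)\overline{b_{t'}}+b_t^*\overline{(b_{t'}-b_{t'}^*)} .
\]
The Dirichlet kernel has $L^1$-norm $O(\log m)$, so $|b_t|\lesssim m^{-1/2}\log m$. Hence $\nu_2(D(\lambda))^2\lesssim\sum_t|b_t(\lambda)|^4\lesssim m^{-1}\log^2m$, which completes (b).

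For (c), condition on $(\varepsilon_t)_{t\notin R}$. The case $i=0$ then follows from (b). For $i=1$, put $J=\sum_{t\notin R}b_t\varepsilon_t$, so that $Q_1=\sum_{t\in R}\varepsilon_t(b_t\overline J+\overline{b_t}J)$. By \eqref{eq:bessel}, the conditional second moment of $\int GQ_1$ is $\lesssim m^{-1}\|GJ\|_2^2$. Since $\nu_4(J(\lambda))\lesssim1$, the Cauchy--Schwarz inequality gives the claim.

For (d), write $W=\sum_{t,t'}x_{tt'}\varepsilon_t\varepsilon_{t'}$ with a real symmetric matrix $\mathbf x$ whose diagonal is zero. By \eqref{eq:HS}, $\|\mathbf x\|_{\mathrm{HS}}^2\lesssim m^{-1}\|g\|_2^2$. The dual form of the second bound in \eqref{eq:bessel} is $\|\sum_ty_tb_t\|_2^2\lesssim m^{-1}\sum_t|y_t|^2$. As removing the diagonal at most doubles an operator norm, this gives $\|\mathbf x\|_{\mathrm{op}}\lesssim m^{-1}\|g\|_\infty$.

Following Lindeberg's method, replace the $\varepsilon_t$ one at a time by independent standard normal variables. Since $W$ is affine in each of them, a third-order Taylor expansion shows that $\Exp\e^{\imag W}$ changes by
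\[
\lesssim\sum_t\Big(\sum_{t'}x_{tt'}^2\Big)^{3/2}\le\|\mathbf x\|_{\mathrm{op}}\|\mathbf x\|_{\mathrm{HS}}^2 .
\]
The Gaussian form has the law of $\sum_l\mu_l(\zeta_l^2-1)$, where the $\mu_l$ are the eigenvalues of $\mathbf x$ and the $\zeta_l$ are independent standard normal variables. Each factor $\Exp\e^{\imag\mu_l(\zeta_l^2-1)}$ differs from $\e^{-\mu_l^2}$ by $O(|\mu_l|^3)$. Since $\Var(W)=2\sum_l\mu_l^2$ and $\sum_l|\mu_l|^3\le\|\mathbf x\|_{\mathrm{op}}\|\mathbf x\|_{\mathrm{HS}}^2$, (d) follows.
\end{proof}

\begin{lemma}\label{Lem2}
Let $m,K\ge2$. Then $\|f_m-f\|_\infty\lesssim m^{-\alpha}\log m$ and $\|\Pi_Kf_m-f_m\|_\infty\lesssim K^{-\alpha}$. Moreover, let $\eta\in[1/2,1]$, and suppose that $G\in L^1$ satisfies $|t|^\alpha\omega(G,t)\le A_1|t|^\eta+A_2|t|$ for $|t|\le\pi$. Then
\[
\Big|\int G(f_m-f)\Big|\lesssim\Big(\frac{A_1}{m^\eta}+\frac{A_2}m\Big)\log m,\qquad\Big|\int G(\Pi_Kf_m-f_m)\Big|\lesssim\frac{A_1}{K^\eta}+\frac{A_2}K .
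\]
\end{lemma}

\begin{proof}
We have $f_m=F_m*f$, where the Fej\'er kernel $F_m$ is an even probability density with $F_m(t)\lesssim\min(m,m^{-1}t^{-2})$. Hence $\int F_m(t)|t|^r\dd t\lesssim m^{-r}\log m$ for $r\in(0,1]$, and the H\"older constant of $f_m$ is at most that of $f$. This proves the two uniform bounds. As $F_m$ is even,
\[
\int G(f_m-f)=-\frac12\int F_m(t)\int\big[G(\lambda+t)-G(\lambda)\big]\big[f(\lambda+t)-f(\lambda)\big]\dd\lambda\dd t ,
\]
which gives the third bound. For the last bound, use $\int G(\Pi_Kf_m-f_m)=\int(G-\Pi_KG)(\Pi_Kf_m-f_m)$ and
\[
\|G-\Pi_KG\|_1\le\frac K{2\pi}\int_{|t|\le2\pi/K}\omega(G,t)\dd t\lesssim K^\alpha\big(A_1K^{-\eta}+A_2K^{-1}\big).\qedhere
\]
\end{proof}

\end{document}
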